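# THE COST OF A SMALL EIGENGAP IN BROADER PRETRAINING: THREE TASK EXPONENTS FOR INVERSE LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In inverse linear regression, the known risk bound for spectral pretraining on pooled target and source tasks scales with the inverse square of an eigengap. We determine how far this exponent can be lowered when the source is isotropic Gaussian with the same trace as the target. The gap is then proportional to the fraction $\alpha$ of target tasks. We take $\alpha$ polynomially small in the dimension $d$, with proportional rank $r$ and context length $n$ satisfying $\log d\ll r<n=d^{o(1)}$. The noise is neither dominant nor polynomially small.

Up to factors $d^{o(1)}$, the two-stage ridge estimator needs $d/\alpha^2$ tasks, while the best learner needs $d/\alpha$. Low-degree learners have a third threshold, which at low noise is $d/\alpha^{1+r/n}$. A polynomial-time method attains it by discarding tasks of typical response norm. With polynomially fewer tasks, no learner of degree $d^c$ in the pretraining designs improves asymptotically on the zero estimator, for some $c>0$. A non-Gaussian source with the same covariance raises the low-degree exponent to 2.

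## 1 INTRODUCTION

Anonymous (2026), cited below as [BP], studies broader pretraining for in-context inverse linear regression (ILR). Target coefficients lie in an unknown subspace, and unlabeled source tasks are mixed into the pretraining data. A controlled two-stage ridge estimator (cTRE) learns the subspace from the covariance of taskwise least-squares estimates. When an eigengap $c_{\rm gap}$ is positive, [BP] bounds the excess risk after $M$ tasks by a multiple of $1/(Mc_{\rm gap}^2)$, with the dimensions fixed.

A source can shrink this gap without favoring any wrong direction. If it is isotropic, the gap is proportional to the target fraction $\alpha$. We ask whether the resulting factor $\alpha^{-2}$ is a property of the estimator, of the data, or of limited computation.

The answer depends on a feature that the eigengap ignores. A target coefficient has only $r$ degrees of freedom, so its norm fluctuates more than that of an isotropic Gaussian coefficient. Tasks with extreme response norms are therefore mostly target tasks. We show that filtering on the response norm attains the best exponent available to low-degree learners.

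**Informal main result.** Let the target covariance be $\lambda\Pi_\star$, where $\Pi_\star$ is a rank-$r$ projector, and let the noise variance be $\sigma^2$. Take the source prior $\mathcal N(0,(r\lambda/d)I_d)$ and set

$$q=\lim\frac nr\Big(\frac{r\lambda}{r\lambda+\sigma^2}\Big)^2,\qquad \gamma=\min\Big\{2,\;1+\frac1q\Big\}.\tag{1}$$

In the growth regime of Assumption 1, the task thresholds are those in Table 1. At low noise, meaning $\sigma^2=o(r\lambda)$, we have $\gamma=1+\lim r/n$.

*Table 1: Number of pooled tasks needed, up to factors $d^{o(1)}$.*

| Learner | Threshold | Below the threshold |
|---|---|---|
| cTRE | $d/\alpha^{2}$ | Inconsistent |
| Low-degree | $d/\alpha^{\gamma}$ | No better than the zero estimator |
| Unrestricted | $d/\alpha$ | No better than the zero estimator |

**Main contributions.**

1. *A lower bound for in-context risk.* We prove a finite-sample bound for learners that are polynomial in the pretraining designs. They may depend arbitrarily on all responses and on the test context.
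2. *A matching estimator.* In the same growth regime, filtering tasks before cTRE attains the exponent $\gamma$. The filter achieves $1+1/q$ for every Gaussian source of operator norm $o(\lambda)$, including sources with negative eigengap.
3. *A limit of the diagnostic.* Two sources with identical covariance, and hence identical eigengap, can have different low-degree exponents.

**Scope.** The lower bounds are unconditional for the stated classes of learners. The low-degree bound is evidence of computational hardness, but it does not cover every polynomial-time algorithm.

### 1.1 Related Work

**Learning a shared subspace.** The ILR model comes from Lu & Yu (2025), and its pooled version from [BP]. Tripuraneni et al. (2021) and Cai et al. (2026) give rates when all tasks share the subspace. Kong et al. (2020) allow a small fraction of corrupted tasks. List-decodable subspace recovery allows a majority of outliers but observes the vectors directly (Bakshi & Kothari, 2020; Raghavendra & Yau, 2020).

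**Computation with few inliers.** The closest lower bound is that of Diakonikolas et al. (2025). For a single noiseless regression with oblivious contamination, $d/\alpha$ samples suffice, while efficient statistical-query algorithms need simulation complexity $\widetilde\Omega(\sqrt d/\alpha^2)$. In our model we obtain the linear dependence on $d$ and an exact intermediate power of $\alpha$. Compton & Schramm (2026) and Agterberg (2026) study computational thresholds for heteroskedastic regression and for common subspaces of matrices, respectively.

**Methods.** Our lower bound builds on the Jensen and cumulant argument of Schramm & Wein (2022). We adapt it to designs whose covariance, as well as mean, depends on the hidden subspace. Transforming responses before a spectral step is standard in single-index models (Mondelli & Montanari, 2019), and Damian et al. (2024) prove corresponding low-degree bounds. The change in (1) at $q=1$ has the same origin as the transition at variance ratio 2 in sparse heteroscedastic mixture detection (Cai et al., 2011).

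## 2 SETUP AND CLASSES OF LEARNERS

A task consists of $X\in\mathbb R^{n\times d}$ and $Y=Xw+\varepsilon$. The design has independent standard Gaussian entries, $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$, and $X,w,\varepsilon$ are independent. A target task has $w=Uz$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns and $z\sim\mathcal N(0,\lambda I_r)$. Write $\Pi_\star=UU^\top$.

Each pretraining task $(X^j,Y^j)$, $j\le M$, is independently a target task with probability $\alpha$ and a source task with probability $\nu=1-\alpha$. The labels are hidden. This is the model of [BP] with random instead of fixed family counts. The scalar parameters are known.

For a rank-$r$ projector $P$, put

$$\hat w_P(X,Y)=PX^\top(XPX^\top+\rho I_n)^{-1}Y,\qquad\rho=\sigma^2/\lambda.$$

The target Bayes rule is $w_\star=\hat w_{\Pi_\star}$. The cTRE is $\hat w_{\widehat\Pi}$, where $\widehat\Pi$ is the leading rank-$r$ projector of the sample covariance of the minimum-norm estimates $X^{j\top}(X^jX^{j\top})^{-1}Y^j$.

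We measure a learner by

$$\mathcal R(\hat w)=\mathbb E\|\hat w-w_\star\|^2,\qquad \mathcal R_0=\mathcal R(0)=\mathbb E\|w_\star\|^2,$$

averaging over pretraining and a fresh target task. Upper bounds hold for every $U$. Lower bounds hold for uniformly random $U$, and hence in the worst case.

**Assumption 1 (Growth regime).** As $d\to\infty$:

- (i) $r/\log d\to\infty$, $n=d^{o(1)}$, and $n/r\to\kappa\in(1,\infty)$.
- (ii) $r\lambda/(r\lambda+\sigma^2)\to s\in(0,1]$, and $\rho\ge d^{-o(1)}$.
- (iii) $\alpha=d^{-\tau}$ and $M=\lceil d\alpha^{-\omega}\rceil$ for fixed $\tau,\omega>0$.

Thus $q=\kappa s^2$. In this regime $\mathcal R_0$ is of order $r\lambda$, by (5) below. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-C})$ for every fixed $C$.

**Definition 2 (Performance and degree).** A learner is *consistent* if $\mathcal R=o(r\lambda)$ and *trivial* if $\mathcal R\ge\mathcal R_0-o(r\lambda)$. It has *degree $D$* if, for each fixed value of $(Y^1,\dots,Y^M,X,Y)$, its output is a polynomial of total degree at most $D$ in the entries of $X^1,\dots,X^M$.

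We compare two sources:

- The *isotropic Gaussian source* has $w\sim\mathcal N(0,(r\lambda/d)I_d)$.
- The *random-subspace source* draws a fresh uniform rank-$r$ projector $P$ for each task, and then draws $w\sim\mathcal N(0,\lambda P)$.

Both have covariance $(r\lambda/d)I_d$, so the gap ratio of [BP, Eq. (1)] is $R_\nu=\alpha$. The first satisfies the block-diagonal Gaussian assumption of [BP].

## 3 THE THREE EXPONENTS

Proofs are in Appendix A.

**Theorem 3 (Task thresholds under dilution).** *Under Assumption 1, consider the isotropic Gaussian source, with $\gamma$ as in (1).*

- *(a) The cTRE is consistent if $\omega>2$. If $\omega<2$, its risk is at least $c\,r\lambda$ for some $c>0$ and all large $d$.*
- *(b) If $\omega>\gamma$, a polynomial-time learner is consistent, and a learner of bounded degree has risk at most $(1-c)\mathcal R_0$ for some $c>0$. If $\omega<\gamma$, every learner of degree at most $d^{c'}$ is trivial, for each fixed $c'<\min\{1,\tau(\gamma-\omega)\}/3$.*
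- *(c) If $\omega>1$, some learner is consistent. If $\omega<1$, every learner is trivial.*

*For the random-subspace source, the same statements hold with $\gamma$ replaced by $2$.*

For example, take $r=\lceil\log^2d\rceil$, $n=4r$, and fixed $\lambda,\sigma$. The Gaussian source then has exponents $2$, $5/4$ and $1$.

**Remark 4 (Adding sources to a fixed target dataset).** Fix the expected number of target tasks at $M_0=d^{1+b}$, with $b>0$. Up to $d^{o(1)}$, cTRE tolerates isotropic Gaussian sources until $M/M_0$ reaches $M_0/d$. Low-degree learners tolerate them until it reaches $(M_0/d)^{\max\{1,q\}}$. An unrestricted learner tolerates any polynomial number. The eigengap stays positive throughout.

## 4 THE LOW-DEGREE THRESHOLD

Let $p_0$ and $p_s$ be the densities of $Y$ under the two families. The relevant quantity is the mean square posterior probability that a task is a target task, given only its responses:

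$$J=\int\frac{(\alpha p_0)^2}{\alpha p_0+\nu p_s}.\tag{2}$$

It lies between $\alpha^2$ and $\alpha$. Our lower bound does not need Assumption 1.

**Theorem 5 (Finite-sample low-degree lower bound).** *Let $1\le r<n<d$, $\lambda,\sigma>0$, $\alpha\in(0,1)$ and $M,D\ge1$. Suppose that $U$ is uniform and that the source prior is rotation invariant and does not depend on $U$. Set*

$$\theta=\frac{\sigma^2}{\sigma^2+2r\lambda},\qquad \Delta=\frac{(nD)^3(1+MJ)}{\theta^2d},\qquad \delta_0=\mathbb P_s(\|w\|^2>2r\lambda)+2e^{-r/8}.$$

*For an absolute constant $C$, every learner of degree $D$ satisfies*

$$\mathcal R(\hat w)\ge\mathcal R_0-Cr\lambda\big(\sqrt\Delta+M\delta_0\big).$$

*Proof idea.* We condition on the responses and divide out the source generating function. Task $j$ then depends on $U$ only through a term weighted by its posterior target probability. Different sets of tasks contribute orthogonal polynomials, so these weights add in squares.

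The condition $MJ\approx d$ is also sufficient.

**Proposition 6 (Attainment).** *Under Assumption 1, suppose that the source is rotation invariant and $\|w\|^2\le2r\lambda$ w.o.p. If $MJ\ge d^{1+\epsilon}$ for a fixed $\epsilon>0$, there is a set $F\subset\mathbb R^n$ such that cTRE applied to the tasks with $Y^j\in F$ is consistent. Moreover, a learner of bounded degree has risk at most $(1-c)\mathcal R_0$ for some $c>0$.*

**Lemma 7 (Value of $J$).** *Under Assumption 1, $J=\alpha^\gamma d^{o(1)}$ for the isotropic Gaussian source, and $J=\alpha^2$ for the random-subspace source.*

For Gaussian sources there is an explicit filter that needs no knowledge of the source covariance. Put $\ell=\sqrt{2\log d}$ and

$$S(Y)=\sqrt{\frac n2}\,\log\frac{\|Y\|^2}{n(r\lambda+\sigma^2)},\qquad F_\pm=\{x\le\pm S/\ell\le x+1\}.$$

*Filtered cTRE* runs cTRE on the tasks in $F_+$ if the median of $S(Y^1),\dots,S(Y^M)$ is nonpositive. Otherwise it uses the tasks in $F_-$.

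**Theorem 8 (Filtering an unknown Gaussian source).** *Under Assumption 1, let the source be $\mathcal N(0,\Sigma_s)$ with $\|\Sigma_s\|_{\rm op}=o(\lambda)$. If $\omega>1+1/q$, filtered cTRE is consistent for every fixed $x>0$ satisfying*

$$\tau(1+q)/q<x^2<\tau(\omega-1)(1+q).\tag{3}$$

This class contains every purely off-support source with positive gap, since such a source has $\|\Sigma_s\|_{\rm op}<\alpha\lambda/\nu$. It also contains sources with negative gap, such as $\lambda/\log d$ times a nonzero projector orthogonal to $\Pi_\star$.

## 5 CONCLUSION AND LIMITATIONS

**Conclusion.** Under isotropic Gaussian dilution, the inverse-square gap dependence is exact for cTRE. It can be lowered to the power $\gamma$ in polynomial time, and no further by low-degree learners. Unrestricted computation lowers it to the first power.

**Limitations.** The exponents are determined only up to $d^{o(1)}$, away from the boundary values of $\omega$, and under Assumption 1. They do not describe fixed dimensions or contexts of polynomial length. Theorem 5 deteriorates as $\sigma\to0$ and says nothing about exactly noiseless data.

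## REFERENCES

- J. Agterberg. Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483, 2026.
- Anonymous [BP]. When broader pretraining hurts in-context learning: A spectral diagnostic from inverse linear regression. Under review, 2026.
- A. Bakshi and P. Kothari. List-decodable subspace recovery: Dimension independent error in polynomial time. arXiv:2002.05139, 2020.
- T. Cai, A. Chakraborty, and S. Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
- T. Cai, X. J. Jeng, and J. Jin. Optimal detection of heterogeneous and heteroscedastic mixtures. *JRSS B*, 2011.
- S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.
- A. Damian, L. Pillaud-Vivien, J. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.
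- I. Diakonikolas, C. Gao, D. Kane, J. Lafferty, and A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665, 2025.
- W. Kong, R. Somani, S. Kakade, and S. Oh. Robust meta-learning for mixed linear regression with small batches. *NeurIPS*, 2020.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.
- F. Lu and Y. Yu. Transformer learns the cross-task prior and regularization for in-context learning. arXiv:2505.12138, 2025.
- M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Foundations of Computational Mathematics*, 2019.
- P. Raghavendra and M. Yau. List decodable subspace recovery. arXiv:2002.03004, 2020.
- T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.
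- N. Tripuraneni, C. Jin, and M. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A PROOFS OF THE MAIN RESULTS

**Outline.** We first prove the low-degree bound. We then analyze cTRE on a filtered sample and compute the tails of the response norm. The last subsection proves Theorem 3.

Write $\Pi=\Pi_\star$ and $v=\|w\|^2+\sigma^2$. Unmarked matrix norms are operator norms. Orthogonality of conditional expectation gives

$$\mathbb E\|\hat w-w\|^2=\mathcal R(\hat w)+r\lambda-\mathcal R_0.$$

Given $w$, we have $Y\sim\mathcal N(0,vI_n)$. Given $(w,Y)$, Gaussian conditioning gives

$$X=ab^\top+G(I-bb^\top)^{1/2},\qquad a=Y/\sqrt v,\quad b=w/\sqrt v,\tag{4}$$

where $G$ is a standard Gaussian matrix.

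### A.1 Proof of Theorem 5

We may assume that $\Delta$ and $M\delta_0$ are smaller than an absolute constant. Otherwise the claim follows from $\mathcal R_0\le r\lambda$.

**Step 1: conditioning.** Let $\mathcal G$ be the event that every pretraining task has $\|w\|^2\le2r\lambda$ and $\|Y\|^2\le4nv$. Chi-square Chernoff bounds give $\mathbb P(\mathcal G^c)\le M\delta_0$. On $\mathcal G$, the vectors in (4) satisfy

$$\|a\|\le2\sqrt n,\qquad\|b\|^2\le1-\theta.$$

Condition on $\mathcal G$ and on $Y^1,\dots,Y^M$. These are independent of $U$, and the tasks remain independent given $U$. Let $\pi_j$ be the conditional probability that task $j$ is a target task. It does not depend on $U$. Put $\Gamma=\sum_j\pi_j^2$.

The function $(y,y')\mapsto y^2/(y+y')$ has both partial derivatives bounded by 1 in absolute value. Truncation removes mass at most $\delta_0$ from each task, so

$$\mathbb E[\Gamma\mid\mathcal G]\le M(J+\delta_0)/(1-\delta_0)\le2(1+MJ).$$

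For the test task, condition also on $(X,XU,z,\varepsilon)$. The learner is now a fixed vector-valued polynomial $f$ in $\mathbf X=(X^1,\dots,X^M)$. Expectations in Steps 2–4 are under this conditioning.

Let $P_X$ project onto the row space of the test design. Conditionally, $U=P_XU+OR$, where $P_XU$ and the contraction $R$ are fixed and $O$ is a uniform frame in $\ker X$. Since $\mathbb E\|P_XU\|_F^2=nr/d$ before conditioning, we have $\|P_XU\|^2\le\sqrt{n/d}$ except with probability $\sqrt\Delta$. Restrict to this event.

For independent copies $O,O'$, spherical concentration and two $1/4$-nets give

$$\mathbb P(\|O^\top O'\|\ge2t)\le2\cdot9^{2r}e^{-(d-n)t^2/2}.$$

Hence, with $\eta=C\sqrt{nD/d}$, independent conditional copies $U,V$ satisfy

$$\mathbb E\|U^\top V\|^k\le\eta^k\qquad(k\le D+1).$$

The same moment bound holds for the absolute inner product of two independent uniform unit vectors in $\mathbb R^d$.

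**Step 2: a variance inequality.** By (4), given all latent variables, $\mathbf X$ is Gaussian with covariance at least $\theta I$. We can therefore write $\mathbf X=\mathbf X'+\sqrt\theta\,\mathbf G$, with $\mathbf G$ standard Gaussian and independent of $\mathbf X'$. Expanding in Hermite polynomials of $\mathbf G$ and applying Jensen's inequality to $\mathbf X'$ gives

$$\mathbb E\|f\|^2\ge\sum_{k=0}^D\frac{\theta^k}{k!}\|\mathbb E\nabla^kf\|_F^2.$$

Define the formal power series

$$K(\Xi)=\frac{\mathbb E[w\,e^{\langle\Xi,\mathbf X\rangle}]}{\mathbb E e^{\langle\Xi,\mathbf X\rangle}},$$

where $w=Uz$ is the test coefficient. Let $K_k$ be its symmetric coefficient tensor of degree $k$. Multiplying by the denominator and comparing coefficients shows that

$$\mathbb E\langle w,f\rangle=\sum_{k\le D}\langle K_k,\mathbb E\nabla^kf\rangle.$$

By Cauchy–Schwarz,

$$(\mathbb E\langle w,f\rangle)^2\le\mathbb E\|f\|^2\sum_{k\le D}k!\,\theta^{-k}\|K_k\|_F^2.$$

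**Step 3: removing the source factor.** Put $\varphi_a(y)=\exp(\langle a,y\rangle-\|y\|^2/2)$ for $y\in\mathbb R^n$. By (4), the generating function of $X^j$ given $(a,b)$ is $e^{\|\Xi_j\|_F^2/2}\varphi_a(\Xi_jb)$.

Let $Q_j(\Xi_j)$ be the conditional mean of $\varphi_a(\Xi_jb)$ given that task $j$ is a source task, with $Q_j=1$ if $\pi_j=1$. Let $T_j(\Xi_j;U)$ be the corresponding mean for a target task. In the latter case $b=Uc$, where $\|c\|\le1$ and the law of $(a,c)$ does not depend on $U$.

Both series have constant term 1. Both are even, because $b$ is conditionally symmetric. Cancelling the factors that do not depend on $U$ gives $K=N/Z$, where

$$\Psi=\prod_{j=1}^M\big[1+\pi_j(T_j/Q_j-1)\big],\qquad Z=\mathbb E_U\Psi,\qquad N=\mathbb E_U[Uz\,\Psi].$$

**Step 4: coefficient bounds.** Give a homogeneous polynomial the Frobenius norm of its symmetric coefficient tensor. We use three properties of this norm:

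- It is at most the Frobenius norm of any tensor representing the polynomial.
- It is submultiplicative.
- Polynomials with no common monomial are orthogonal.

A subscript $k$ denotes the part of degree $k$. All degrees below are at most $D$.

For $t=1/(4\sqrt n)$, submultiplicativity gives

$$\sum_kt^k\|(\varphi_a)_k\|\le\exp\big(t\|a\|+t^2\sqrt n/2\big)<2.$$

Thus $\|(\varphi_a)_k\|\le(4\sqrt n)^k$. The polynomial $(\varphi_a)_k(\Xi_jb)$ is represented by $(\varphi_a)_k\otimes b^{\otimes k}$.

Put $\delta=16n\eta$. For a source task, the direction of $b$ is uniform given $(a,\|b\|)$, so $\|(Q_j)_{2i}\|\le\delta^i$. An integer $i\ge1$ has at most $2^i$ compositions. Expanding $1/Q_j=\sum_m(1-Q_j)^m$ therefore gives

$$\|(1/Q_j)_{2i}\|\le(2\delta)^i.$$

For target tasks and fixed vectors $\|c_j\|\le1$,

$$\Big\|\mathbb E_U\bigotimes_j(Uc_j)^{\otimes2i_j}\Big\|_F^2=\mathbb E\prod_j\langle Uc_j,Vc_j\rangle^{2i_j}\le\eta^{2\sum_ji_j}.$$

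Averaging over the $(a_j,c_j)$ and using the triangle inequality,

$$\Big\|\mathbb E_U\prod_j(T_j)_{2i_j}\Big\|\le\delta^{\sum_ji_j}.$$

Inserting the vector $Uz$ multiplies this bound by at most $\|z\|\sqrt\eta$.

Now expand

$$\Psi=\sum_{I\subset[M]}\ \prod_{j\in I}\pi_j(T_j/Q_j-1).$$

Every monomial in the term indexed by $I$ involves exactly the blocks $\Xi_j$ with $j\in I$. Different terms are therefore orthogonal, and only $|I|\le i$ contributes to degree $2i$.

For a fixed $I$, there are at most $2^{i+2|I|}\le8^i$ ways to distribute that degree among the factors $T_j$ and $1/Q_j$. After averaging over $U$, each product has norm at most $(2\delta)^i$. Consequently,

$$\|Z_{2i}\|^2\le(16\delta)^{2i}\sum_{|I|\le i}\prod_{j\in I}\pi_j^2\le(16\delta)^{2i}(1+\Gamma)^i.$$

With $\Lambda=16\delta\sqrt{1+\Gamma}$, this reads $\|Z_{2i}\|\le\Lambda^i$. The same argument gives $\|N_{2i}\|\le\|z\|\sqrt\eta\,\Lambda^i$. Since $Z_0=1$, another count of compositions gives $\|(1/Z)_{2i}\|\le(2\Lambda)^i$. Hence

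$$\|K_{2i}\|_F\le2\|z\|\sqrt\eta\,(2\Lambda)^i,$$

and the odd parts of $K$ vanish. If $4\Lambda D\le\theta$, then

$$\sum_{k\le D}k!\,\theta^{-k}\|K_k\|_F^2\le4\|z\|^2\eta\sum_{i\ge0}(2\Lambda D/\theta)^{2i}\le6\|z\|^2\eta.$$

Step 2 then gives $\mathbb E\|f-w\|^2\ge(1-6\eta)\|z\|^2$.

**Step 5: removing the conditioning.** We have $(\Lambda D/\theta)^2=C(nD)^3(1+\Gamma)/(\theta^2d)$. By Markov's inequality, the condition $4\Lambda D\le\theta$ fails with probability at most $C\Delta$. All excluded events are independent of $z$, the loss is nonnegative, and $\eta\le C\sqrt\Delta$. Therefore

$$\mathbb E\|\hat w-w\|^2\ge r\lambda\big(1-C\sqrt\Delta-CM\delta_0\big),$$

which proves the theorem. ∎

### A.2 The cTRE on a filtered sample

From now on we impose Assumption 1(i)–(ii) and rescale so that $r\lambda+\sigma^2=1$. The number of tasks is always polynomial in $d$, so union bounds over tasks preserve overwhelming probability.

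We use the following standard inequalities.

- **Quadratic forms** (Laurent & Massart, 2000). If $w\sim\mathcal N(0,\Sigma)$, then $|\|w\|^2-\operatorname{tr}\Sigma|\le2\sqrt{t\operatorname{tr}\Sigma^2}+2t\|\Sigma\|$ with probability at least $1-2e^{-t}$.
- **Singular values** (Vershynin, 2018). The singular values of a standard Gaussian $k\times m$ matrix, $k\le m$, lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.
- **Matrix Bernstein** (Tropp, 2012). Consider independent centered symmetric $d\times d$ matrices with norms at most $L$, whose second moments sum to a matrix of norm at most $V$. Their sum has norm at least $t$ with probability at most $2d\exp(-t^2/(2V+2Lt/3))$.
- **Random signs** (Tropp, 2012). For fixed $g_j\in\mathbb R^d$ and independent uniform signs, $\|\sum\pm g_j\|^2\le t^2\sum\|g_j\|^2$ with probability at least $1-(d+1)e^{-t^2/2}$.
- **Davis–Kahan** ([BP, Eq. (42)]). If $H$ is symmetric and $\|H-\Pi\|\le t\le1/4$, its leading rank-$r$ projector is within $2\sqrt r\,t$ of $\Pi$ in Frobenius norm.

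We also need two facts about risk. First, Gaussian moments give $\mathbb E\langle\Pi X^\top Y,w\rangle=nr\lambda$ and $\mathbb E\|\Pi X^\top Y\|^2=nr\lambda(n+r+1+\rho)$. Since $\rho=O(r)$,

$$\mathcal R\Big(\frac{\Pi X^\top Y}{n+r+1+\rho}\Big)=\mathcal R_0-\frac{nr\lambda}{n+r+1+\rho}\le\mathcal R_0-c\,r\lambda.\tag{5}$$

In particular, $c\,r\lambda\le\mathcal R_0\le r\lambda$.

Second, every fixed rank-$r$ projector $P$ satisfies

$$\frac{\mathcal R_0}{2r}\|P-\Pi\|_F^2\le\mathcal R(\hat w_P)\le d^{o(1)}\|P-\Pi\|_F^2.\tag{6}$$

The lower bound follows from $\hat w_P\in\operatorname{range}P$ and $\mathbb Ew_\star w_\star^\top=(\mathcal R_0/r)\Pi$. For the upper bound, let $X'$ be the restriction of $X$ to the sum of the two ranges, which has dimension at most $2r$. As in [BP, Lemma 22], the resolvent identity gives

$$\|\hat w_P-w_\star\|\le(\rho^{-1}\|X'\|+\rho^{-2}\|X'\|^3)\,\|P-\Pi\|\,\|Y\|.$$

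All fixed moments of $\|X'\|$ and $\|Y\|$ are polynomial in $n$, which proves (6). Thus a learned projector gives a consistent learner whenever $\|\widehat\Pi-\Pi\|_F\le d^{-c}$ w.o.p.

**Lemma 9 (One task).** *Let $g$ be either $X^\top Y/\sqrt n$ or the rescaled minimum-norm estimate $dX^\top(XX^\top)^{-1}Y/\sqrt n$. Uniformly over fixed $w$ and fixed rank-$r$ projectors $P$, w.o.p.,*

$$\|Y\|^2=(1+o(1))nv,\qquad\|g\|^2=(1+o(1))dv,\qquad\|Pg\|^2=n\|Pw\|^2+rv+o(nv).$$

*Proof.* Since $r\gg\log d$, chi-square variables with at least $r-1$ degrees of freedom have relative error $o(1)$ w.o.p. Also $\|XX^\top/d-I\|\le d^{-1/3}$ w.o.p. These facts give the first two claims.

By (4),

$$\frac{X^\top Y}{\sqrt n}=\frac{\|Y\|^2}{v\sqrt n}\,w+\frac{\|Y\|}{\sqrt n}\,G',\qquad G'\sim\mathcal N(0,I-ww^\top/v).$$

The variable $\|PG'\|^2$ lies stochastically between $\chi^2_{r-1}$ and $\chi^2_r$, and $|\langle Pw,G'\rangle|=o(\sqrt{nv})$ w.o.p. This proves the third claim for the first choice of $g$. After projection by $P$, the two choices differ by at most $Cd^{-1/3}\|XP\|\sqrt v=o(\sqrt{nv})$ w.o.p. ∎

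**Lemma 10 (Filtered sample).** *Let $\alpha\in(0,1]$ and $F\subset\{\|Y\|^2\le4n\}$. Put $m_0=\alpha\mathbb P_0(F)$ and $m_s=\nu\mathbb P_s(F)$, and suppose that*

$$Mm_0^2/(m_0+m_s)\ge d^{1+\epsilon}$$

*for a fixed $\epsilon>0$. Suppose also that the source is either rotation invariant, or symmetric with $m_s\le d^{-\epsilon}m_0$. For each choice of $g$ in Lemma 9, there are scalars $A\asymp Mm_0$ and $B=O(M)$ such that, w.o.p.,*

$$\Big\|\sum_{Y^j\in F}g_jg_j^\top-A\Pi-BI\Big\|\le Cd^{-\epsilon/4}A.\tag{7}$$

*The cTRE projector of the retained tasks satisfies $\|\widehat\Pi-\Pi\|_F\le d^{-c}$ w.o.p.*

*Proof.* Set $g_j=0$ outside $F$. Also set it to zero when $\|X^jX^{j\top}/d-I\|>1/2$, or when a target task violates

$$\|g\|^2=(1+o(1))d,\qquad\|\Pi g\|^2=(1+o(1))(r+ns).$$

By Lemma 9, the last two modifications change no task w.o.p. Their probability is also negligible relative to $m_0\ge d/M$. We now have $\|g_j\|^2\le Cd$ always.

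The modified target law is invariant under orthogonal maps that preserve $\operatorname{range}\Pi$. Its second moment is therefore scalar on that subspace and on its complement. Taking traces shows that the two scalars are

$$\mathbb P_0(F)(1+\kappa s+o(1))\quad\text{and}\quad\mathbb P_0(F)(1+o(1)).$$

Their difference, multiplied by $M\alpha$, defines $A$.

A rotation-invariant source contributes a scalar matrix of norm at most $CMm_s$. In the other case, $\langle u,g\rangle^2\le C\|Xu\|^2\mathbf 1_F$ for every unit vector $u$, and $\|Xu\|^2\le2n$ w.o.p. The source then contributes a matrix of norm at most $CnMm_s+o(1)\le d^{-\epsilon/2}A$.

In both cases, the variance parameter in matrix Bernstein is at most $CdM(m_0+m_s)$. Taking $t=d^{-\epsilon/4}A$ proves (7).

The map $(X,w)\mapsto(-X,-w)$ preserves $Y$ and negates $g$, so the retained vectors have independent uniform signs. If $m$ tasks are retained, the centering term in the sample covariance satisfies

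$$\Big\|\sum g_j\Big\|^2/m\le Cd\log^2d\quad\text{w.o.p.}\tag{8}$$

This is at most $d^{-\epsilon/2}A$. Davis–Kahan completes the proof. ∎

*Proof of Proposition 6.* Let $\pi(Y)=\alpha p_0/(\alpha p_0+\nu p_s)$. Under the pooled law, $J=\mathbb E\pi^2\ge\alpha^2$ and

$$J\le\frac{\alpha^2}4+\int_{\alpha/2}^12t\,\mathbb P(\pi\ge t)\,dt.$$

Some $t$ therefore has $t^2\mathbb P(\pi\ge t)\ge cJ/\log d$. The set $\{\pi\ge t\}$ has $m_0\ge t(m_0+m_s)$, and hence $m_0^2/(m_0+m_s)\ge cJ/\log d$. Intersecting it with $\{\|Y\|^2\le4n\}$ removes negligible mass. Lemma 10 and (6) give consistency.

For the polynomial learner, take $g=X^\top Y/\sqrt n$ and

$$H=A^{-1}\Big(\sum_{Y^j\in F}g_jg_j^\top-BI\Big).$$

This matrix is quadratic in the designs, and $\|H-\Pi\|\le d^{-c}$ w.o.p. So $r$ of its eigenvalues are within $d^{-c}$ of 1, and the rest are within $d^{-c}$ of 0. For a fixed integer $k>2/c$, Davis–Kahan gives $\|H^k-\Pi\|_F\le d^{-c/2}$ w.o.p.

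All fixed moments of $\|H\|$ are polynomial in $d$. Cauchy–Schwarz on the exceptional event then gives $\mathbb E\|H^k-\Pi\|_F^2\le2d^{-c}$. For the test task, $\|\mathbb EX^\top YY^\top X\|\le Cn^2$. The learner $H^kX^\top Y/(n+r+1+\rho)$ has degree $2k$, and it differs from the estimator in (5) by $o(1)$ in $L^2$. ∎

### A.3 Tails of the response norm

Write $S=\xi+\zeta$, where

$$\xi=\sqrt{n/2}\,\log(\chi_n^2/n),\qquad\zeta=\sqrt{n/2}\,\log v$$

are independent. The density of $\xi$ is

$$h(y)=c_n\exp\Big[-\frac n2\Big(e^{y\sqrt{2/n}}-1-y\sqrt{2/n}\Big)\Big],$$

with $c_n\to(2\pi)^{-1/2}$ by Stirling's formula. Since $\ell=o(\sqrt n)$, we have $h(x\ell)=d^{-x^2+o(1)}$ uniformly for bounded $x$.

Cramér's moderate deviation theorem states that

$$\mathbb P\big(\pm(\chi_k^2/k-1)\ge t\big)=e^{-(1+o(1))kt^2/4}\qquad(t\to0,\ kt^2\to\infty).$$

For a target task, $v=1+r\lambda(\chi_r^2/r-1)$. Thus, for fixed $x>0$,

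$$\mathbb P(\pm\xi\ge x\ell)=d^{-x^2+o(1)},\qquad\mathbb P_0(\pm\zeta\ge x\ell)=d^{-x^2/q+o(1)}.\tag{9}$$

The target density $h_0$ of $S$ consequently satisfies, uniformly for bounded $x$,

$$h_0(x\ell)=\mathbb E_0h(x\ell-\zeta)=d^{-\min_y[(x-y)^2+y^2/q]+o(1)}=d^{-x^2/(1+q)+o(1)}.\tag{10}$$

To justify the middle equality, first discard $|\zeta|>y_1\ell$ for a large constant $y_1$, using (9) and the boundedness of $h$. Split $[-y_1,y_1]$ into intervals of length $\delta$. By (9), the interval containing $y$ has probability $d^{-y^2/q+O(\delta)+o(1)}$ under $\zeta/\ell$. On it, $h(x\ell-\zeta)=d^{-(x-y)^2+O(\delta)+o(1)}$. Sum over the intervals and let $\delta\to0$.

*Proof of Theorem 8.* For large $d$, both windows lie in $\{\|Y\|^2\le4n\}$. By (10), each has

$$m_0=d^{-\tau-x^2/(1+q)+o(1)}.$$

The upper inequality in (3) gives $Mm_0\ge d^{1+\epsilon}$ for some $\epsilon>0$. The lower inequality lets us fix $\delta\in(0,x/2)$ with

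$$(x-2\delta)^2>\tau+x^2/(1+q).$$

Put $v_s=\operatorname{tr}\Sigma_s+\sigma^2$ and $\mu=\sqrt{n/2}\log v_s$. We have $\|\Sigma_s\|=o(1/n)$ and $\operatorname{tr}\Sigma_s^2\le\|\Sigma_s\|v_s$. Apply the quadratic-form bound with $t/\log d\to\infty$ sufficiently slowly. For a source task, w.o.p.,

$$|v-v_s|=o(\ell/\sqrt n)\max\{1,v_s\}.$$

Hence, for each fixed real $y$, the condition $\mu\le y\ell$ implies $\zeta\le(y+o(1))\ell$ w.o.p. Likewise, $\mu\ge y\ell$ implies $\zeta\ge(y-o(1))\ell$ w.o.p.

If $\mu\le\delta\ell$, then (9) gives

$$\mathbb P_s(F_+)\le d^{-(x-2\delta)^2+o(1)}\le d^{-\epsilon}m_0,$$

after decreasing $\epsilon$. Lemma 10 therefore applies to $F_+$. In the same way, it applies to $F_-$ if $\mu\ge-\delta\ell$.

When $|\mu|\le\delta\ell$, both windows succeed w.o.p., so the choice between them is immaterial. When $\mu>\delta\ell$, a pooled task has $S>0$ with probability $1-o(1)$. The median is then positive w.o.p., and the learner selects $F_-$. The case $\mu<-\delta\ell$ is symmetric. Now apply (6). ∎

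*Proof of Lemma 7.* For the random-subspace source, $p_s=p_0$, so $J=\alpha^2$.

For the Gaussian source, both response laws are radial. We can therefore compute (2) from the densities $h_0,h_s$ of $S$. Under the source, $|\zeta|\le1$ with probability tending to one. This gives $h_s(x\ell)\ge d^{-x^2+o(1)}$ uniformly for bounded $x$.

By (9), there is a constant $x_1$ with $\mathbb P_0(|S|>x_1\ell)\le\alpha$. This region contributes at most $\alpha^2$ to $J$. At $S=x\ell$ with $|x|\le x_1$, the integrand is at most

$$\min\Big\{\alpha h_0,\frac{\alpha^2h_0^2}{\nu h_s}\Big\}\le d^{-\max\{\tau+x^2/(1+q),\ 2\tau+2x^2/(1+q)-x^2\}+o(1)}.$$

Set $x_c^2=\tau(1+q)/q$. For $x^2\ge x_c^2$, the first expression in the maximum is at least $\tau(1+1/q)$. For $x^2\le x_c^2$, the second is affine in $x^2$, with endpoint values $2\tau$ and $\tau(1+1/q)$. The maximum is thus always at least $\tau\gamma$. The region has length $d^{o(1)}$, so $J\le\alpha^\gamma d^{o(1)}$.

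Conversely, Cauchy–Schwarz gives $J\ge m_0^2/(m_0+m_s)$ for every set $F$. Taking $F=\mathbb R^n$ gives $J\ge\alpha^2$. Taking $F=F_+$ with $x>x_c$ gives $m_s\le m_0$, as in the preceding proof, and hence $J\ge d^{-\tau-x^2/(1+q)+o(1)}$. Let $x\downarrow x_c$. ∎

### A.4 Proof of Theorem 3

Both sources are rotation invariant. W.o.p., they satisfy $\|w\|^2\le2r\lambda$, $v=1+o(1)$, and $\|Pw\|^2=o(1)$ for each fixed rank-$r$ projector $P$.

**(a) Upper bound.** Apply Lemma 10 with $F=\{\|Y\|^2\le4n\}$, which retains all tasks w.o.p. Its hypothesis holds when $\omega>2$.

**(a) Lower bound.** Let $\omega<2$, let $g_j$ be the rescaled minimum-norm estimates, and put $L=\sqrt{Md}$. Write the unnormalized sample covariance as $H=W+E$, where $W=\sum_{\rm source}g_jg_j^\top$.

The target moment calculation in Lemma 10, matrix Bernstein, and (8) give, w.o.p.,

$$\|E\|\le C(\alpha M+d\log^2d)=o(L).$$

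Condition on the labels and the source radii $\|g_j\|$. W.o.p., there are at least $M/2$ source tasks, and all have $\|g_j\|^2=(1+o(1))d$. Their directions are independent and uniform.

For a fixed unit vector $u$, the variables $\langle u,g_j\rangle^2$ have bounded subexponential norms. Scalar Bernstein and a $1/4$-net, with $M\ge d$, give

$$\|W-(\operatorname{tr}W/d)I\|\le CL\quad\text{w.o.p.}$$

The commutators $[g_jg_j^\top,\Pi]$ are independent and centered. For a uniform unit vector $u$, the variable $\|\Pi u\|^2$ has law $\mathrm{Beta}(r/2,(d-r)/2)$. Therefore

$$\mathbb E\|[W,\Pi]\|_F^2=\sum_{\rm source}\|g_j\|^4\,\frac{2r(d-r)}{d(d+2)}\ge c\,rL^2.$$

We finish with a commutator comparison like that in [BP, Corollary 26]. Since $\widehat\Pi$ commutes with $H$, w.o.p.,

$$\|[W,\Pi]\|_F\le2\|H-(\operatorname{tr}W/d)I\|\,\|\widehat\Pi-\Pi\|_F+\sqrt{2r}\,\|E\|\le CL\|\widehat\Pi-\Pi\|_F+o(\sqrt r\,L).$$

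Under our conditioning the left side is bounded by a polynomial in $d$, so the exceptional event is negligible in expectation. Squaring and averaging gives $\mathbb E\|\widehat\Pi-\Pi\|_F^2\ge c\,r$. The lower bound in (6) completes the proof.

**(b)** If $\omega<\gamma$, apply Theorem 5 and Lemma 7. We have $M\delta_0=o(1)$ and $\theta^{-1}=d^{o(1)}$. Moreover,

$$\Delta\le D^3d^{o(1)}\big(d^{-1}+\alpha^{\gamma-\omega}\big)\to0$$

for $D\le d^{c'}$.

If $\omega>\gamma$, Proposition 6 supplies the learner of bounded degree. Polynomial-time consistency follows from part (a) when $\gamma=2$, and from Theorem 8 otherwise.

**(c) Upper bound.** Let $\omega>1$. For a rank-$r$ projector $P$, write $\operatorname{ov}(P)=\operatorname{tr}(P\Pi)/r$. Say that a task *passes $P$ at level $t$* if

$$\|Y\|^2\le2n\qquad\text{and}\qquad\frac{\|PX^\top Y\|^2-r\|Y\|^2}{n^2}\ge t.$$

By Lemma 9, the second statistic equals $\|Pw\|^2+o(1)$ w.o.p. It is therefore $o(1)$ for a source task. By the quadratic-form bound, it is $s\operatorname{ov}(P)+o(1)$ for a target task. These statements are uniform in $P$.

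Take a $0.1$-net of the orthonormal $d\times r$ matrices in operator norm. It has at most $21^{dr}$ elements, and one of the associated projectors has overlap at least $0.8$. Using the first half of the tasks, select the projector $\widehat P$ in the net with the most passes at level $0.6s$.

A pooled task passes a projector of overlap at least $0.8$ with probability $(1+o(1))\alpha$. It passes one of overlap at most $0.4$ with probability $o(\alpha)$. Chernoff's inequality bounds the probability that either count falls on the wrong side of $\alpha M/4$ by $e^{-c\alpha M}$. Since $\alpha M\ge d^{1+\tau(\omega-1)}\gg dr$, a union bound gives $\operatorname{ov}(\widehat P)>0.4$ w.o.p.

In the second half, retain the tasks that pass $\widehat P$ at level $0.2s$. W.o.p., these are exactly the target tasks in that half, and there are at least $\alpha M/4$ of them. Lemma 10 with no source tasks, followed by (6), shows that cTRE on this sample is consistent.

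**(c) Lower bound.** Reveal all labels and all source tasks. Also reveal $(X,XU,z,\varepsilon)$ for every target task, including the test task. Let $P'$ project onto the span of the design rows of these target tasks. Then $\mathbb E\operatorname{rank}P'\le n(\alpha M+1)$.

The posterior of $U$ is invariant under the reflection $2P'-I$. The posterior mean of the test coefficient is therefore $P'Uz$. Since $U$ is uniform and independent of the designs, every learner satisfies

$$\mathbb E\|\hat w-w\|^2\ge\mathbb E\|(I-P')Uz\|^2\ge r\lambda\Big(1-\frac{n(\alpha M+1)}d\Big).$$

For $\omega<1$, the right side is $(1-o(1))r\lambda$, so the learner is trivial. ∎
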